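# Which Variance Profiles Give a Determinantal Spectrum?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalue density of a complex Hermitian Gaussian ensemble defines a state of the Calogero Hamiltonian at its free-fermion coupling. We ask when this state is a single Slater determinant, and when the eigenvalues form a determinantal process with any kernel at all. For centered ensembles with independent entries, circularly symmetric off the diagonal and with positive variances $s_{ij}$, both happen exactly when $s_{ij}=\sigma_{\max(i,j)}$ after a relabeling of the basis. Sufficiency follows from known results on bordered matrices; we prove necessity. We also treat nondegenerate Gaussian ensembles with arbitrary means and correlated entries, provided the trace is uncorrelated with the traceless part. Among these, only the Gaussian unitary ensemble with an external source is determinantal. Both results hold at every finite size $N\ge2$.

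&nbsp;

Exact formulas for the level correlations of Hermitian random matrices often rest on a determinantal structure, which is usually supplied by unitary invariance. Models of disordered systems lack this invariance, because their variances depend on position. Shukla [1] associated a state of the Calogero Hamiltonian with each such generalized Gaussian ensemble. For complex Hermitian matrices the inverse-square coupling vanishes and the particles are free fermions. This alone does not solve the ensemble, since the state may be a complicated superposition. It is therefore natural to ask which ensembles give a single Slater determinant, and whether any others have determinantal correlations.

A nondegenerate Gaussian ensemble of complex Hermitian $N\times N$ matrices, $N\ge2$, has density

$$\rho(H)\propto\exp\left[-\tfrac12\langle H-B,\Sigma^{-1}(H-B)\rangle\right],\qquad \langle X,X'\rangle={\rm tr}\,XX',\tag{1}$$

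where $\Sigma$ is a positive definite operator on Hermitian matrices. Its unordered eigenvalues have density

$$P(x)\propto\Delta(x)^2\int\rho(X_U)\,dU,\qquad X_U=U\,{\rm diag}(x)\,U^*.\tag{2}$$

Here $\Delta$ is the Vandermonde determinant and $dU$ is the normalized Haar measure. By the ensemble with *variance profile* $S=(s_{ij})$, where $s_{ij}=s_{ji}>0$, we mean

$$\rho(H)\propto\exp\Big[-\tfrac12\sum_{i,j}|H_{ij}|^2/s_{ij}\Big].\tag{3}$$

With confinement parameter $\gamma>0$, the Calogero state, written antisymmetrically, is

$$\psi(x)=e^{\gamma\sum x_i^2/4}\,P(x)/\Delta(x).\tag{4}$$

It is a Slater determinant exactly when $P=\Delta\det[\varphi_i(x_j)]$, that is, when $P$ is a polynomial ensemble [2]. We call the spectrum *determinantal* if, for some measurable $K:\mathbb R^2\to\mathbb C$, its correlation functions satisfy $R_k=\det[K(x_i,x_j)]_{i,j\le k}$ almost everywhere for all $k\ge1$. No symmetry, smoothness or rank condition is imposed on $K$.

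**Theorem 1.** *For the ensemble (3), the following are equivalent.*

*(a) The spectrum is determinantal.*

*(b) The state $\psi$ is a Slater determinant.*

*(c) The profile is nested: after a permutation of the basis, $s_{ij}=\sigma_{\max(i,j)}$ for some positive $\sigma_1,\dots,\sigma_N$, which need not be distinct or monotone.*

**Theorem 2.** *Suppose that in (1) the trace of $H$ is uncorrelated with its traceless part, that is, $\Sigma(I)$ is a multiple of $I$. Then the spectrum is determinantal if and only if $\Sigma$ is a scalar, so that $H$ is $B$ plus a multiple of a GUE matrix.*

The solvable cases in these theorems are known. The GUE with a source was solved in [3]. Bassler, Forrester and Frankel [4] found determinantal formulas for a GUE matrix bordered by rows of a second variance. The general bordering step appears in Adler, van Moerbeke and Wang [5] and in Kuijlaars [2], and it gives (c)⇒(b). The implication (b)⇒(a) holds for every biorthogonal ensemble [6].

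Our contribution is the converse, which to our knowledge has not been considered. Gavrilova and Petrov [7] showed that certain random partitions are not determinantal by testing relations among principal minors. Here the correlation functions have no explicit form to test, and we work with the group integral (2) itself.

Section I proves (a)⇒(b) and Theorem 2. Section II proves (b)⇒(c), using a Möbius symmetry of the variances and two sum rules. Section III applies the results to the models of [1], and Section IV describes their limits. The longer calculations are in the appendices.

## I. FROM A DETERMINANTAL SPECTRUM TO A SLATER DETERMINANT

### A. Two Differential Equations

Throughout this section the spectrum of (1) is assumed determinantal. Then (Appendix A)

$$P(x)=\det[f_i(x_j)]\,\det[g_i(x_j)]\quad\text{with entire functions } f_i,\ g_i.\tag{5}$$

Multiplying $P$ by $\prod_ke^{q(x_k)}$, with $q$ a real quadratic polynomial, affects neither the form (5) nor the Slater property. Put $\mathbf 1=(1,\dots,1)$, and choose $q$ so that $F=P\prod_ke^{q(x_k)}/\Delta^2$ satisfies $F(y\mathbf 1)=1$. For all complex $y$ and $x$,

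$$F(y\mathbf 1+x)=\int\exp\left[y\,{\rm tr}(\Theta X_U)+{\rm tr}(LX_U)+\tfrac12\langle X_U,CX_U\rangle\right]dU.\tag{6}$$

Here $C$ differs from $-\Sigma^{-1}$ by a scalar, the Hermitian matrices $L$ and $\Theta=C(I)$ are traceless, and the quadratic form is extended bilinearly. Let $\theta$ be the vector of eigenvalues of $\Theta$.

After absorbing $e^q$ into the $f_i$, we have $F=F_1F_2$ with entire factors

$$F_1=\det[f_i(x_j)]/\Delta,\qquad F_2=\det[g_i(x_j)]/\Delta.$$

At $y\mathbf 1$ these are constant multiples of the two Wronskians, which therefore have no zeros. Multiplying the $f_i$ by a zero-free entire function and the $g_i$ by its inverse, we arrange that $F_1(y\mathbf 1)=F_2(y\mathbf 1)=1$. The two families are then fundamental systems of equations

$$f^{(N)}=\sum_{k=2}^Nu_kf^{(N-k)},\qquad g^{(N)}=\sum_{k=2}^Nv_kg^{(N-k)}\tag{7}$$

with entire coefficients. If all $v_k$ vanish, then $F_2=1$ and $\psi$ is a Slater determinant.

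For constant coefficients $u_k=c_k$, the function $F_1$ is the Harish-Chandra–Itzykson–Zuber integral [8]

$$J_a(x)=\int e^{{\rm tr}({\rm diag}(a)X_U)}dU\ \propto\ \frac{\det[e^{a_ix_j}]}{\Delta(a)\Delta(x)},\tag{8}$$

where $a$ lists the roots of $t^N=\sum_{k\ge2} c_kt^{N-k}$. These roots have sum zero. For vectors $a,b,c\in\mathbb C^N$ with sum zero we need two facts (Appendix B).

**(J1)** If $J_aJ_b=J_c$, then $a=0$ or $b=0$. If moreover $c=0$, both vanish.

**(J2)** If $b\ne0$, then $J_b$ has zeros, and every irreducible component of its zero set contains points with distinct coordinates.

Constant coefficients arise by rescaling. Suppose that $m_n^{-k}u_k(y_n+\zeta/m_n)$ tends to a constant $c_k$ for each $k$, locally uniformly in $\zeta$. The fundamental solutions of the rescaled equation, normalized at $\zeta=0$, then converge. Hence

$$F_1(y_n\mathbf 1+x/m_n)\to J_a(x)\tag{9}$$

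locally uniformly. The same holds for $F_2$, whose limit we denote by $J_b$.

### B. The Coefficients Are Polynomials

We use Zalcman's rescaling method [9]. Put

$$m(y)=\max_k\{|u_k(y)|^{1/k},|v_k(y)|^{1/k}\},$$

and suppose that $m(y'_n)/(1+|y'_n|)\to\infty$ along some sequence. Let $y_n$ maximize $(1-|y-y'_n|)\,m(y)$ on the disc $|y-y_n'|\le1$. Set $m_n=m(y_n)$ and $r_n=1-|y_n-y'_n|$. Then

$$r_nm_n\to\infty,\qquad \frac{m_n}{1+|y_n|}\to\infty,\qquad m(y)\le2m_n\ \text{ for }|y-y_n|\le r_n/2.$$

By the theorems of Montel and Liouville, the rescaled coefficients converge along a subsequence to constants. One of these has modulus one, so $a$ and $b$ are not both zero. But (6) gives $F(y_n\mathbf 1+x/m_n)\to1$. Thus $J_aJ_b=1$, contrary to (J1).

It follows that $m(y)=O(1+|y|)$, so $u_k$ and $v_k$ are polynomials of degree at most $k$.

### C. Proof of Theorem 2

The hypothesis of Theorem 2 says that $\Theta=0$. Then (6) does not depend on $y$, and the preceding argument excludes every sequence with $m(y_n')\to\infty$. The coefficients in (7) are therefore constant, and $F=J_aJ_b$ has exponential type.

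Let $\lambda$ be the spectrum of a matrix with density proportional to $e^{-{\rm tr}H^2/2}$. The growth bound makes $\mathbb E F(t\lambda)$ an entire function of $t$. For small real $t$, Gaussian integration gives

$$[\mathbb E F(t\lambda)]^2=\frac{\exp\left[t^2\langle L,(1-t^2C)^{-1}L\rangle\right]}{\det(1-t^2C)}.$$

A nonzero eigenvalue $c$ of $C$ would produce a pole or an essential singularity at $t^2=1/c$. Hence $C=0$ and $\Sigma$ is a scalar. Conversely, for scalar $\Sigma$, eqs. (2) and (8) give a polynomial ensemble. This proves Theorem 2.

### D. Proof of (a)⇒(b)

For the ensemble (3), $L=0$, the operator $C$ acts by entrywise multiplication, and $\Theta$ is diagonal. By Section I.C we may assume $\Theta\neq0$. Order its entries decreasingly, and let $n<N$ be the multiplicity of the largest.

Apply (9) with center $y$ and scale $m=y$, as $y\to+\infty$. By (6), $J_aJ_b=J_\theta$. By (J1) we may assume, after exchanging $f$ and $g$ if necessary, that $\deg v_k<k$ for every $k$.

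Suppose that some $v_k$ is nonzero, and put

$$\nu=\max_{v_k\ne0}\frac{\deg v_k}{k}\in[0,1).$$

Take $y=re^{i\phi}$ and $m=r^\nu e^{i\nu\phi}$, with $r\to\infty$. Now $F_2(y\mathbf 1+x/m)$ tends to $J_b(x)$ for a new vector $b\ne0$, which does not depend on $\phi$.

The phase $\omega=e^{i(1-\nu)\phi}$ can be chosen freely. On the domain ${\rm Re}\,\omega x_1>\dots>{\rm Re}\,\omega x_N$ we have, locally uniformly (Appendix C),

$$\frac{F(y\mathbf 1+x/m)}{J_\theta(r^{1-\nu}\omega x)}\ \longrightarrow\
\begin{cases}1,&\nu>0,\\ G_1(x_1,\dots,x_n)\,G_2(x_{n+1},\dots,x_N),&\nu=0,\end{cases}\tag{10}$$

where $G_1,G_2$ are entire and equal to 1 at the origin. Zeros of $F_2$ are zeros of $F$. By Hurwitz's theorem, every zero of $J_b$ in this domain is therefore a zero of the limit (10). Any point with distinct coordinates lies in the domain after a choice of $\omega$ and a permutation. Thus (J2) excludes $\nu>0$.

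Let $\nu=0$, and let $Z$ be an irreducible component of the zero set of $J_b$. Call an index *free* if $Z$ is invariant under all translations of that coordinate, and let $T$ be the set of other indices. Since $J_b(x+c\mathbf 1)=J_b(x)$, the hypersurface $Z$ is invariant along $\mathbf 1$. This forces $|T|\ge2$.

Choose $x\in Z$ and $\omega$ so that the numbers ${\rm Re}\,\omega x_i$ are distinct. Keeping them distinct, move $\min(n-1,N-|T|)$ of the free coordinates above all those in $T$, and move the other free coordinates below. Then $T$ meets both the first $n$ positions and the last $N-n$.

The ordering is constant near the resulting point of $Z$. So $G_1G_2$, with its variables in that order, vanishes on an open part of $Z$. By irreducibility one factor vanishes on all of $Z$, and $Z$ is a component of that factor's zero set. Every index absent from that factor is then free, a contradiction.

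Hence all $v_k$ vanish, which proves (a)⇒(b).

## II. SLATER STATES OF THE CALOGERO HAMILTONIAN

### A. A Möbius Symmetry of the Variances

For a real symmetric matrix $S$ with entries of any sign, put $d_i=s_{ii}$ and

$$Q_S(X)=\sum_{i,j}s_{ij}X_{ij}X_{ji},\qquad F_S(x)=\int e^{Q_S(X_U)/2}dU.$$

Let $\mathcal S$ be the set of $S$ for which $\Delta F_S$ is a Slater determinant. This condition is equivalent to the Plücker relations for the Taylor coefficients of $\Delta F_S$. These coefficients are polynomials in $S$, so $\mathcal S$ is an algebraic set.

With all operations on $S$ taken entrywise, we claim that

$$S\in\mathcal S\quad\Longrightarrow\quad aS+b,\quad \frac1{S-c},\quad \mathbb 1[S=v]\ \in\ \mathcal S\tag{11}$$

for real $a,b,v$ and any real $c$ that is not an entry of $S$.

The first assertion follows from $F_{aS+b}(x)=e^{b\sum x_i^2/2}F_S(\sqrt a\,x)$.

For the second, first let $S\in\mathcal S$ have positive entries. The ensemble with profile $1/S$ has $P\propto\Delta^2F_{-S}$, so $P=\Delta\det[\varphi_i(x_j)]$. The $\varphi_i$ are linear combinations of one-variable slices of $\Delta F_{-S}$, and hence have Gaussian decay. In this ensemble $\mathbb E\,e^{{\rm tr}HX}=e^{Q_{1/S}(X)/2}$. Averaging over conjugations of $X$ and using (8) and Andréief's identity, we get

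$$\Delta(x)F_{1/S}(x)=\Delta(x)\int J_\lambda(x)P(\lambda)\,d\lambda\ \propto\ \det\Big[\int e^{tx_j}\varphi_i(t)\,dt\Big].$$

Thus $1/S\in\mathcal S$. For general $S\in\mathcal S$, this gives $1/(S-c)\in\mathcal S$ whenever $c<\min s_{ij}$. The equations defining $\mathcal S$ are rational in $c$ along this curve, so they hold for all admissible $c$.

The third assertion follows by letting $c\to v$ in $(v-c)/(S-c)$.

For the ensemble (3), $P\propto\Delta^2F_{-1/S}$. By (11), condition (b) is therefore equivalent to $S\in\mathcal S$.

### B. The First Sum Rule

The lowest Plücker relation gives, for every $S\in\mathcal S$ (Appendix D),

$$\sum_{i,j}(s_{ij}-d_i)(s_{ij}-d_j)=0.\tag{12}$$

The terms may have either sign. For a matrix of zeros and ones, however, each term is 0 or 1, so all must vanish. Applying this to $\mathbb 1[S=v]$ with $v=s_{ij}$ gives

$$s_{ij}\in\{d_i,d_j\}\quad\text{for all }i,j.\tag{13}$$

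We may therefore define a directed graph by drawing $i\to j$ when $s_{ij}=d_i\ne d_j$. Indices with different diagonal variances are joined by exactly one arc. Indices with equal diagonal variances are not joined.

If the graph has no directed cycle, the indices can be relabeled so that every arc points to a smaller label. Then $s_{ij}=d_{\max(i,j)}$, which is (c).

### C. The Second Sum Rule and the Absence of Cycles

Suppose first that $S\in\mathcal S$ has $d_i=0$ on a nonempty proper set $V$ of indices, and $d_j<0$ elsewhere. Let $i,l$ range over $V$ and $j,k$ over its complement. With independent exponential variables $\xi_{ji}$ of mean one, put

$$M=\sum_{j\to i\to k}\frac{s_{jk}-d_j}{d_jd_k}\,\xi_{ji}\,\xi_{ki}.\tag{14}$$

A coefficient of $M$ is nonzero exactly when $k\to j$, that is, when the path closes to a directed triangle. The second sum rule is (Appendix E)

$$\frac12{\rm Var}\,M+\sum_{\rm parallel}\frac{(s_{jk}-d_j)^2}{d_j^2d_k^2}=\sum_{\rm cyclic}\frac1{d_jd_k}.\tag{15}$$

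Both sums run over rectangles $\{j,k\}\times\{i,l\}$ with $j\ne k$ and $i\ne l$. A rectangle is *parallel* if it can be labeled so that $j\to i\to k$ and $j\to l\to k$. It is *cyclic* if it can be labeled so that $j\to i\to k\to l\to j$.

Now let $S\in\mathcal S$ be arbitrary, and let $V=\{i:d_i=v\}$ be nonempty and proper. We use (15) twice.

First apply it to $\mathbb 1[S=v]-1$. By (13), this matrix has the same arcs between $V$ and its complement as $S$, and all its entries with both indices outside $V$ equal $-1$. The left side of (15) vanishes. Hence there is no cyclic rectangle.

Next apply it to $1/(S-c)-1/(v-c)$, with $c$ slightly below $v$. This matrix has the required diagonal and the same graph as $S$. The right side of (15) now vanishes, so ${\rm Var}\,M=0$. Hence no directed triangle meets $V$.

Since $v$ was arbitrary, there are no directed triangles, and no directed 4-cycles in which two opposite vertices have equal diagonal variances.

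Suppose there were a directed cycle, and take a shortest one, $i_1\to\dots\to i_r\to i_1$. It has no chord, so its nonconsecutive vertices have equal diagonal variances. The cases $r=3,4$ have just been excluded. If $r\ge5$, then $d_{i_3}=d_{i_1}=d_{i_4}$, contradicting the arc $i_3\to i_4$. This proves (b)⇒(c).

### D. The Orbitals of a Nested Profile

We use [2, Proposition 6.2], rescaled as follows. Let a Hermitian random matrix have a polynomial ensemble of eigenvalues, with functions $\varphi_j$. Border it by one row and column of new independent centered Gaussian entries of variance $\sigma$, circular off the diagonal. The new eigenvalues form a polynomial ensemble with functions

$$w(x)=e^{-x^2/2\sigma}\qquad\text{and}\qquad w(x)\int_0^x\frac{\varphi_j(t)}{w(t)}\,dt.$$

By induction, a nested profile has $P\propto\Delta\det[\varphi_i(x_j)]$, where the $\varphi_i$ are a basis of solutions of

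$$\Big(\frac d{dx}+\frac x{\sigma_1}\Big)\cdots\Big(\frac d{dx}+\frac x{\sigma_N}\Big)\varphi=0.\tag{16}$$

Thus (c)⇒(b), and (b)⇒(a) by [6]. This completes the proof of Theorem 1.

## III. APPLICATION TO MODELS OF DISORDER

Along the Brownian flow of [1], with the complexity parameter $Y$ measured from its initial value, the variances evolve as

$$s_{ij}(Y)=e^{-2\gamma Y}s_{ij}(0)+(1-e^{-2\gamma Y})/\gamma.$$

This map neither creates nor destroys nestedness. Start from any nonnegative profile, with zero variances allowed. By Theorem 1, the spectrum is determinantal either for every finite $Y>0$ or for none, according as the initial profile is nested or not.

A nested profile with constant diagonal is constant. Hence the complex Rosenzweig–Porter ensemble and the complex ensembles with exponentially or algebraically decaying variances are not determinantal at any finite $N\ge2$, unless they coincide with the GUE.

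Theorem 2 gives the same conclusion for the Anderson model with independent, identically distributed Gaussian site energies of positive variance, arbitrary fixed hopping and any positive GUE admixture. It also covers the interior of the GOE–GUE crossover. By Schur's lemma, it applies to every nondegenerate covariance that is invariant under conjugation by an irreducible group of unitary matrices.

## IV. OTHER CASES

The theorems concern finite matrices. They do not prevent a scaling limit, such as the sine process, from being determinantal.

Circular symmetry cannot be dropped from Theorem 1. Take $N=2$ and $H_{22}=0$, with $H_{11}$ and $H_{12}$ independent centered *real* Gaussians of variances $1$ and $1/2$. Since $H_{11}=x_1+x_2$ and $H_{12}^2=-x_1x_2$,

$$P\propto|x_1-x_2|\,|x_1x_2|^{-1/2}e^{-(x_1^2+x_2^2)/2}\,\mathbb 1[x_1x_2<0].$$

This is a polynomial ensemble with one orbital on each half-line. Free-fermion evolution preserves Slater determinants, so it remains one after a GUE matrix is added. Yet $s_{12}=(d_1+d_2)/2$, which violates (13). Outside the setting of Theorem 2, we have not classified ensembles with noncircular entries, correlations or nonzero means.

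## V. CONCLUSION

Every ensemble (3) corresponds to a free-fermion state, but few are determinantal. In the $N(N+1)/2$-dimensional space of positive profiles, the determinantal ones form finitely many cones of dimension $N$. All are obtained by repeated bordering, and their orbitals solve (16). Allowing an arbitrary correlation kernel produces no further examples.

## APPENDIX A: PROOF OF EQ. (5)

By (2), $R_N>0$ at distinct points, while $R_{N+1}=R_{N+2}=0$. For almost every choice of $N+2$ points, the matrix of kernel values thus has nonzero principal minors of order $N$ and vanishing principal minors of higher order.

Suppose its rank were $N+1$. Its adjugate would be $uv^{T}$ with $u_iv_i=0$ for all $i$. For each pair $i\ne j$, the Schur complement of the other $N$ indices would have rank one and zero diagonal. Hence $u_iv_j\ne0$ or $u_jv_i\ne0$. Every pair would then meet both of the disjoint supports of $u$ and $v$, which is impossible with three or more indices. The rank is therefore $N$.

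Fix $p=(p_1,\dots,p_N)$ outside the exceptional null sets given by Fubini's theorem. Define the row and column vectors

$$f(x)=K(x,p)K(p,p)^{-1},\qquad g(y)=K(p,p)^{-1}K(p,y).$$

Then $f_i(p_j)=g_i(p_j)=\delta_{ij}$. The identity $K(x,y)=f(x)K(p,p)g(y)$ holds for almost every $(x,y)$, for almost every $x=y$, and whenever one argument is some $p_j$. Therefore

$$P(x)=P(p)\det[f_i(x_j)]\det[g_i(x_j)]$$

almost everywhere, also when some of the $x_j$ are fixed at $p_j$.

It remains to obtain entire functions. We work modulo null sets and use that $P$ is entire. Fixing all variables but one shows that $f_ig_i$ is entire and not identically zero. Fixing all but two then shows that

$$\alpha(x)\beta(y)+\beta(x)\alpha(y),\qquad \alpha=f_ig_j,\quad\beta=f_jg_i,$$

is entire. Both $\alpha$ and $\beta$ are nonzero. Whether they are proportional or independent, they lie in the span of the slices of this expression, so they are entire.

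The matrix $(f_ig_j)$ is thus entire and of rank one. Divide its first column by an entire function having exactly the common zeros of that column, with multiplicity. This gives an entire vector $\tilde f$ with no common zeros, and $f_ig_j=\tilde f_i\tilde g_j$ with $\tilde g$ entire. The product of the two determinants depends only on the products $f_ig_j$, so (5) follows.

## APPENDIX B: PROOF OF (J1) AND (J2)

Laplace expansion of (8), in its confluent form when entries of $a$ coincide, gives

$$J_a(x)=\sum_\alpha\frac{C_\alpha\,e^{\alpha\cdot x}}{\prod_{i<j,\ \alpha_i\ne\alpha_j}(x_i-x_j)},\qquad C_\alpha\ne0,\tag{B1}$$

where $\alpha$ runs over the distinct rearrangements of $a$. Distinct exponentials are linearly independent over the rational functions.

Suppose $J_aJ_b=J_c$. Choose a generic real linear functional on $\mathbb C^N$, and let $\alpha,\beta$ be the rearrangements of $a,b$ that maximize it. The product of the two corresponding terms must equal the leading term of $J_c$. The denominator of that term has no repeated factor. So $\alpha_i\ne\alpha_j$ implies $\beta_i=\beta_j$.

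If $\alpha$ is not constant, the pairs with $\alpha_i\ne\alpha_j$ form a connected graph. Then $\beta$ is constant, hence zero. If $c=0$, both denominators are trivial and $a=b=0$. This proves (J1).

A zero-free entire function of exponential type is the exponential of an affine function. For $b\ne0$, (B1) shows that $J_b$ is not of this form, so it has zeros. Since $J_b(0)=1$, no component of its zero set is a hyperplane $x_i=x_j$. This proves (J2).

## APPENDIX C: PROOF OF EQ. (10)

Put $R=r^{1-\nu}$. By (6), the left side of (10) is the integral of $\exp[\langle X_U,CX_U\rangle/2m^2]$ against the complex measure

$$d\mu_R=\frac{e^{R\omega\,{\rm tr}(\Theta X_U)}\,dU}{J_\theta(R\omega x)}.$$

This measure has mass one. It is left invariant under the group $\mathcal K$ of unitary matrices commuting with $\Theta$. Its total variation is $J_\theta(R\,{\rm Re}\,\omega x)/|J_\theta(R\omega x)|$. By the leading term of (B1), this is bounded as $R\to\infty$, locally uniformly in the stated domain.

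The real part of the exponent is maximal exactly on $\mathcal K$, so the variation outside any neighborhood of $\mathcal K$ tends to zero. Hence $\mu_R$ converges weakly to the normalized Haar measure on $\mathcal K$. This remains true when $x$ varies along a sequence converging in the domain, which gives local uniformity.

For $\nu>0$ the integrand tends uniformly to 1. For $\nu=0$ the limit is $\int_{\mathcal K}\exp[\langle X_U,CX_U\rangle/2]\,dU$. Here $X_U$ is block diagonal and $C$ acts entrywise, so the integral factors over the blocks. This gives (10).

## APPENDIX D: PROOF OF EQ. (12)

Adding a constant to $S$ does not change (12), so we may take $S$ positive. Its ensemble then has $P=\Delta\det[\varphi_i(x_j)]$. By Andréief's identity, the averages of the Schur polynomials $\chi_\lambda$ are proportional to the maximal minors $\det[\int t^{\lambda_i+N-i}\varphi_j(t)\,dt]$ of one matrix. They therefore obey the Plücker relation

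$$\mathbb E\chi_{22}-\mathbb E\chi_1\,\mathbb E\chi_{21}+\mathbb E\chi_2\,\mathbb E\chi_{11}=0.$$

This is the first of the Giambelli identities studied in [10].

With $p_k={\rm tr}H^k$, we have $\mathbb E\chi_1=0$ and

$$\chi_2=\frac{p_1^2+p_2}2,\qquad\chi_{11}=\frac{p_1^2-p_2}2,\qquad\chi_{22}=\frac{p_1^4+3p_2^2-4p_1p_3}{12}.$$

Since $p_1$ is Gaussian, the relation becomes

$$6(\mathbb Ep_1^2)^2+3\,{\rm Var}\,p_2-4\,\mathbb E\,p_1p_3=0.$$

Wick's rule gives

$$\mathbb Ep_1^2=\sum_id_i,\qquad{\rm Var}\,p_2=2\sum_{i,j}s_{ij}^2,\qquad\mathbb E\,p_1p_3=3\sum_{i,j}d_is_{ij}.$$

Substitution yields six times (12).

## APPENDIX E: PROOF OF EQ. (15)

Here $x>y>0$ are scalars, $h=x-y$, $D={\rm diag}(d_1,\dots,d_N)$ and $n=|V|$. For $0\le r\le N$ define

$$\tau_r=h^{r(N-r)}F_S(x,\dots,x,y,\dots,y),$$

with $r$ copies of $x$. Integrating over orthogonal projections $\Pi$ of rank $r$,

$$\tau_r=h^{r(N-r)}e^{y^2{\rm tr}D/2}\int\exp\left[yh\,{\rm tr}(D\Pi)+\tfrac12h^2Q_S(\Pi)\right]d\Pi.\tag{E1}$$

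We show that the asymptotic expansion of $\log\tau_n$ has no terms mixing $x$ and $y$, and then compute one such term.

*1. Separation of variables.* Write $\Delta F_S=\det[f_i(x_j)]$. Then $\tau_r$ is a nonzero constant times the determinant with columns

$$f(x),\dots,f^{(r-1)}(x),\ f(y),\dots,f^{(N-r-1)}(y).$$

The three-term Plücker identity gives the familiar Toda equation for such determinants (cf. [11]),

$$\partial_x\partial_y\log\tau_n={\rm const}\cdot\tau_{n+1}\tau_{n-1}/\tau_n^2.\tag{E2}$$

The maximum of ${\rm tr}(D\Pi)$ is zero in ranks $n-1$ and $n$. In rank $n+1$ it is $-\delta$, where $\delta=\min_{j\notin V}|d_j|$. Since $Q_S(\Pi)$ is bounded, the right side of (E2) is at most $\exp[-\delta yh+O(h^2)+O(\log y)]$ in modulus as $y\to\infty$ in the cone $\varepsilon<h/y<2\varepsilon$. For small fixed $\varepsilon$ this is $O(e^{-cy^2})$ with $c>0$.

Integrate (E2) over a fixed rectangle in this cone, dilated by $t\to\infty$. The alternating sum of $\log\tau_n$ over its four corners then decays faster than every power of $t$.

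*2. The expansion.* In rank $n$, ${\rm tr}(D\Pi)$ has a unique nondegenerate maximum at the coordinate projection onto $V$. This point is also critical for $Q_S$. For small $\varepsilon$ it is thus the unique nondegenerate maximum of the exponent in (E1), and Laplace's method applies.

Near this point write

$$\Pi=\begin{pmatrix}1-wz&w\\ z-zwz&zw\end{pmatrix},\qquad w=(1+z^*z)^{-1}z^*,$$

where $z=(z_{ji})$ has size $(N-n)\times n$. The invariant measure is proportional to $\det(1+z^*z)^{-N}dz\,d\bar z$. At fixed $z$ we have $dw=(1+z^*z)^{-1}dz^*(1+zz^*)^{-1}$, whose Jacobian is $\det(1+z^*z)^{-N}$. So the measure is a constant times the holomorphic form $dz\,dw$.

By (13), $s_{il}=0$ for $i,l\in V$. The exponent in (E1) is therefore exactly

$$h\sum_{j,i}(yd_j+hs_{ji})z_{ji}w_{ij}+\frac{h^2}2\sum_{j,k,i,l}(s_{jk}-s_{jl}-s_{ki})\,z_{ji}w_{ik}z_{kl}w_{lj}.$$

On a small ball in $z$, deform $w=z^*+O(|z|^3)$ linearly to $w=z^*$. The real part of the exponent stays below $-cy^2|z|^2$. By Stokes' theorem the integral changes by an exponentially small amount.

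Now replace $z$ by $z/\sqrt h$, which cancels the power of $h$ in (E1). The exponent becomes $-\sum|d_j|\,\omega_{ji}|z_{ji}|^2+W$, where

$$\omega_{ji}=\begin{cases}x,&j\to i,\\ y,&i\to j,\end{cases}\qquad
W=\frac12\sum_{j,k,i,l}(s_{jk}-s_{jl}-s_{ki})\,z_{ji}z_{kl}\bar z_{ki}\bar z_{jl}.$$

Let $\kappa_r$ be the $r$-th cumulant of $W$, taken without complex conjugation, when the $z_{ji}$ are independent circular Gaussians of variance $1/(|d_j|\omega_{ji})$. Along each ray in the cone, Laplace's method gives

$$\log\tau_n\sim{\rm const}+\tfrac12y^2{\rm tr}D-\sum_{j,i}\log\omega_{ji}+\sum_{r\ge1}\frac{\kappa_r}{r!}.$$

Each $\kappa_r$ is a homogeneous polynomial of degree $2r$ in $1/x$ and $1/y$. By step 1 its alternating sums over rectangles vanish, so it contains no mixed monomial. In particular, the coefficient of $x^{-2}y^{-2}$ in $\kappa_2$ is zero.

*3. The coefficient.* Call $(j,i)$ an $x$-cell or a $y$-cell according to the value of $\omega_{ji}$.

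The terms of $W$ with $j=k$ or $i=l$ form a quadratic polynomial in the variables $|z_{ji}|^2=\xi_{ji}/(|d_j|\omega_{ji})$. The product of an $x$-cell and a $y$-cell in the same row $j$ has coefficient $d_j-d_j=0$. In the same column, with $j\to i\to k$, it has coefficient $s_{jk}-d_j$. This part of $W$ is therefore

$$x^{-2}W_x+y^{-2}W_y+(xy)^{-1}M.$$

Here $W_x$ involves only $x$-cells and $W_y$ only $y$-cells, so they are independent. The contribution to the required coefficient is ${\rm Var}\,M$.

The remaining terms of $W$ consist of two conjugate monomials for each rectangle. By the independence of the phases of the $z_{ji}$, each monomial is correlated only with its conjugate. A rectangle thus contributes

$$\frac{2\,(s_{jk}-s_{jl}-s_{ki})(s_{jk}-s_{ji}-s_{kl})}{d_j^2d_k^2\ \omega_{ji}\,\omega_{jl}\,\omega_{ki}\,\omega_{kl}}$$

to $\kappa_2$. Only rectangles with exactly two $x$-cells matter. By (13), the product of the two brackets takes the following values.

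| Position of the two $x$-cells | Product of the brackets |
|---|---|
| Both in row $j$ (parallel) | $(s_{jk}-d_j)^2$ |
| Both in one column | $(s_{jk}-d_j)(s_{jk}-d_k)=0$ |
| Diagonally opposite (cyclic) | $s_{jk}(s_{jk}-d_j-d_k)=-d_jd_k$ |

Adding these contributions to ${\rm Var}\,M$ and setting the total to zero gives (15).

## REFERENCES

[1] P. Shukla, *Alternative technique for "complex" spectra analysis*, arXiv preprint (January 2000).

[2] A. B. J. Kuijlaars, *Transformations of polynomial ensembles*, arXiv:1501.05506.

[3] E. Brézin and S. Hikami, Nucl. Phys. B **479**, 697 (1996); P. Zinn-Justin, Nucl. Phys. B **497**, 725 (1997); K. Johansson, Commun. Math. Phys. **215**, 683 (2001).

[4] K. E. Bassler, P. J. Forrester and N. E. Frankel, *Edge effects in some perturbations of the GUE*, arXiv:1005.3096.

[5] M. Adler, P. van Moerbeke and D. Wang, *Random matrix minor processes related to percolation theory*, Random Matrices Theory Appl. **2**, 1350008 (2013).

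[6] A. Borodin, *Biorthogonal ensembles*, Nucl. Phys. B **536**, 704 (1999).

[7] S. Gavrilova and L. Petrov, *Tilted biorthogonal ensembles, Grothendieck random partitions, and determinantal tests*, arXiv:2305.17747.

[8] Harish-Chandra, Amer. J. Math. **79**, 87 (1957); C. Itzykson and J.-B. Zuber, J. Math. Phys. **21**, 411 (1980).

[9] L. Zalcman, *A heuristic principle in complex function theory*, Amer. Math. Monthly **82**, 813 (1975).

[10] A. Borodin, G. Olshanski and E. Strahov, *Giambelli compatible point processes*, Adv. Appl. Math. **37**, 209 (2006).

[11] R. Hirota, *The Direct Method in Soliton Theory* (Cambridge University Press, 2004).
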